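# Understanding the Cost of Tuning Repeated Self-Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated self-distillation retrains a model several times on mixtures of the labels and its own earlier predictions. In fixed design linear regression it can beat the best ridge estimator by a factor proportional to the rank $r$ of the data, provided that an oracle who knows the true parameter sets the hyperparameters. How much of this gain is left when they must be learnt from the training labels? We answer this up to universal constants for Gaussian noise of known variance $\gamma^2$. Measure risk in units of $\gamma^2/n$, and let $2\le k\le r$. A single estimator matches the best $k$-step model up to an additive $O(k)$, and is also within a factor $O(\log k)$ of one plus that model's risk. Both costs are optimal, and neither depends on the dimension, the spectrum, or the size of the imitation parameters. This relies on all steps sharing one ridge penalty. If each step has its own penalty, the two costs become $\Theta(k\log(er/k))$ and $\Theta(\log r)$.

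## 1 Introduction

In knowledge distillation [12], a student is fitted both to the labels $y$ and to a teacher's predictions $\hat y_T$, through the loss

$$\xi\cdot\ell\big(\hat y_T,y_S(\theta)\big)+(1-\xi)\cdot\ell\big(y,y_S(\theta)\big). \tag{1}$$

The weight $\xi$ is the imitation parameter. In *self-distillation* (SD), teacher and student have the same architecture and training set, and each student can in turn teach another [11].

Pareek, Du and Oh [20] measured what repetition can achieve in linear regression. Their $k$-step estimator has one ridge penalty $\lambda>0$ and imitation parameters $\xi\in\mathbb R^k$. They construct instances of rank $r$ on which $r$ steps have excess risk at most $\gamma^2/n$, while ridge and $1$-step SD have excess risk $\Omega(r\gamma^2/n)$.

The hyperparameters in that comparison depend on the unknown regression vector, and the experiments in [20] fit them on a separate validation set. Each further step improves the best available model, but it also adds an unbounded parameter that can be overfitted. We therefore ask: *How much of the gain from $k$ steps survives when $\lambda$ and $\xi$ are learnt from the same labels?*

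The two extremes are understood. Tuning ridge ($k=0$) costs an additive $O(\gamma^2/n)$ [2]. For $k=r$ and distinct singular values, SD can shrink each principal component separately, and learning how to do so costs a factor of order $\log r$ [10]. In between, counting parameters gives a cost of about $\log r$ per step. We show that the true cost does not involve $r$.

**Contributions.** Risks below are in units of $\gamma^2/n$, and $2\le k\le r$.

- We construct one estimator that competes with the best $k$-step model for all $k$ at once (Theorem 1). If that model has risk at most $\rho\ge1$ and $t=\min\{\rho,k\}$, our estimator has additional risk $O(t\log(ek/t))$. Up to a constant factor in risk, an ordinary $k$-step model with data-chosen hyperparameters does as well (Corollary 1).
- We prove that this rate is minimax optimal for all $k$, $r$ and $\rho$ (Theorem 2). An additive cost of order $k$ is unavoidable on *every* design in the family used for the separation in [20].
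- We show that the shared penalty, adopted in [20] as a simplification, is what removes the dimension. With one penalty per step, the minimax cost is $\Theta(t\log(er/t))$ (Theorem 3).

| Worst-case cost of tuning $k$ steps | Shared penalty | One penalty per step |
|---|---|---|
| Risk minus oracle risk | $\Theta(k)$ | $\Theta(k\log(er/k))$ |
| Risk divided by (oracle risk $+1$) | $\Theta(\log k)$ | $\Theta(\log r)$ |

## 2 Related Work

**Theory of self-distillation.** Mobahi et al. [19] analyzed repeated SD with $\xi=1$. Das and Sanghavi [9] showed that one step with a free $\xi$ can beat tuned ridge, and [20] quantified the gain from further steps. Two recent papers study tuning under random design, with dimension proportional to sample size. Dang, Patil and Rinaldo [8] consistently estimate the best one-step parameter by generalized cross-validation. Lecoiu, Mukherjee and Sur [16] let the penalty vary between steps, show that SD is asymptotically optimal among spectral shrinkage rules, and prove an asymptotic oracle guarantee for cross-validation. These results concern limiting risks, so they do not resolve the scale $\gamma^2/n$ at which the separation of [20] occurs.

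**Tuning linear estimators.** Kneip [14] studied totally ordered families of smoothers. Bellec and Yang [2] proved that such a family can be tuned at constant additive cost. Theirs is the closest earlier result, and it covers our case $k=0$. For $k\ge1$, SD filters are neither ordered nor bounded. They also need not be monotone in the eigenvalue, so the comparison of monotone filters by Kim et al. [13] does not cover them.

The rates for unrestricted coordinatewise shrinkage are classical [4, 10]. Beran and Dümbgen [3] treat general classes of bounded filters, with a remainder of order at least $\sqrt r$. A finite family of $N$ bounded filters can be aggregated at cost $O(\log N)$ [1, 6]. After discretization this gives $O(k\log(er/k))$ for SD, whether or not the penalty is shared.

**Borrowed techniques.** Our estimator uses $Q$-aggregation [7], and Lemmas D.1 and D.2 follow its analysis in [1, 6]. We localize with offset processes, as in [18], and derive covering numbers from Gaussian small-ball probabilities, as in [15]. The new ingredients are the geometry of SD filters (Lemma 4.1 and Appendix B) and a penalty that handles their unboundedness.

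## 3 Problem formulation and background on self-distillation

### 3.1 Linear regression

The design $\mathbf X\in\mathbb R^{d\times n}$ is fixed. Its singular value decomposition is $\sum_{j=1}^r s_j\mathbf u_j\mathbf v_j^\top$, with $s_1\ge\dots\ge s_r>0$.

**Assumption 1.** The responses are $\mathbf Y=\mathbf X^\top\theta^\star+\boldsymbol\eta$, where $\boldsymbol\eta\sim N(0,\gamma^2\mathbf I_n)$ and $\gamma>0$ is known.

We use the excess risk of [20] and a rescaled version of it:

$$\mathrm{ExcessRisk}(\hat\theta)=\frac1n\,\mathbb E\|\mathbf X^\top(\hat\theta-\theta^\star)\|^2,\qquad \mathcal R(\hat\theta)=\frac n{\gamma^2}\,\mathrm{ExcessRisk}(\hat\theta).$$

Put $x_j=s_j^2$, $y_j=\langle\mathbf Y,\mathbf v_j\rangle/\gamma$ and $\mu_j=s_j\langle\theta^\star,\mathbf u_j\rangle/\gamma$. Then $y=\mu+z$ with $z\sim N(0,\mathbf I_r)$, and the rest of $\mathbf Y$ is independent noise. We identify $\hat\theta$ with the vector $\hat\mu_j=s_j\langle\hat\theta,\mathbf u_j\rangle/\gamma$, so that $\mathcal R(\hat\theta)=\mathbb E\|\hat\mu-\mu\|^2$.

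A *filter* $f\in\mathbb R^r$ gives the estimator $\hat\mu_j=f_jy_j$. With $f_j^\star=\mu_j^2/(1+\mu_j^2)$, its risk is

$$R(f)=\sum_j\big[(1-f_j)^2\mu_j^2+f_j^2\big]=R(f^\star)+\sum_j(1+\mu_j^2)(f_j-f_j^\star)^2, \tag{2}$$

where $R(f^\star)=\sum_jf_j^\star$. We identify a function $f(x)$ with the filter $(f(x_j))_j$.

### 3.2 Repeated self-distillation

Let model $0$ be ridge with penalty $\lambda_0>0$. Model $i$ minimizes the squared-loss version of (1), summed over the training set, plus $\lambda_i\|\theta\|^2$ with $\lambda_i>0$. Its teacher is model $i-1$. Writing $a_i(x)=x/(x+\lambda_i)$, the filters satisfy

$$f^{(0)}=a_0,\qquad f^{(i)}=a_i\cdot\big(1-\xi_i+\xi_if^{(i-1)}\big).$$

Hence $f^{(k)}=\sum_{i=0}^kc_i\,a_i\cdots a_k$, where $c_i=(1-\xi_i)\xi_{i+1}\cdots\xi_k$ and $\xi_0=0$. The $c_i$ sum to one, and every such vector with nonzero partial sums occurs. The polynomials $x^{k-i}\prod_{l<i}(x+\lambda_l)$, for $0\le i\le k$, are monic and linearly independent. So the $k$-step filters form a dense subset of

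$$\widetilde{\mathcal F}_k=\Big\{\frac{x\,Q(x)}{\prod_{i=0}^k(x+\lambda_i)}:\ Q\text{ real and monic of degree }k,\ \lambda_i>0\Big\}.$$

The estimator $\hat\theta(\lambda,\xi)$ of [20] takes all $\lambda_i=\lambda$. Its filters are dense in

$$\mathcal F_k=\Big\{\frac{x\,Q(x)}{(x+\lambda)^{k+1}}:\ Q\text{ real and monic of degree }k,\ \lambda>0\Big\}.$$

### 3.3 The cost of tuning

The oracle risk of $k$ steps is

$$\rho_k=\inf_{\lambda>0,\ \xi\in\mathbb R^k}\mathcal R\big(\hat\theta(\lambda,\xi)\big)=\inf_{f\in\mathcal F_k}R(f).$$

The minimax regret at level $\rho$ is

$$\mathrm{Reg}_k(\mathbf X,\rho)=\inf_{\hat\theta}\ \sup_{\theta^\star:\ \rho_k\le\rho}\big[\mathcal R(\hat\theta)-\rho_k\big],$$

where the infimum runs over all estimators. Replacing $\mathcal F_k$ by $\widetilde{\mathcal F}_k$ defines $\tilde\rho_k$ and $\widetilde{\mathrm{Reg}}_k$. The letters $c,C$ denote positive universal constants.

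The obvious tuning rule minimizes Stein's unbiased risk estimate, which up to an additive constant is

$$\hat R(f)=\sum_j\big[(1-f_j)^2y_j^2+2f_j\big].$$

This rule can fail. For $k=r$ and distinct singular values, $\mathcal F_k=\mathbb R^r$. The minimizer then gives $\hat\mu_j=y_j-1/y_j$, which has infinite risk.

## 4 Main results for linear regression

We give the upper bound in Section 4.1, its optimality in Section 4.2, and the role of the shared penalty in Section 4.3.

### 4.1 The cost of tuning does not grow with the dimension

Define

$$\Delta_k(\rho)=(\rho+1)\log\Big(1+\frac{k+1}{\rho+1}\Big).$$

This function increases in $\rho$ and satisfies

$$\log2\le\Delta_k(\rho)\le\min\{k+1,\ (\rho+1)\log(k+2)\}.$$

For $k,\rho\ge1$ it is of order $t\log(ek/t)$, where $t=\min\{\rho,k\}$.

**Theorem 1.** *Under Assumption 1, there is an estimator $\hat\theta_{\rm agg}$, depending only on $(\mathbf X,\mathbf Y,\gamma)$, such that for every $\mathbf X$, every $\theta^\star$ and every $k\ge0$,*

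$$\mathcal R(\hat\theta_{\rm agg})\le\rho_k+C\,\Delta_k(\rho_k).$$

*In particular,*

$$\mathrm{ExcessRisk}(\hat\theta_{\rm agg})\le\inf_{k\ge0,\ \lambda>0,\ \xi\in\mathbb R^k}\Big\{\mathrm{ExcessRisk}\big(\hat\theta(\lambda,\xi)\big)+\frac{C(k+1)\gamma^2}{n}\Big\}.$$

The proof is in Appendix D. It rests on the following fact: no choice of imitation parameters can hide a large change of penalty.

**Lemma 4.1.** *Let $L=10(k+1)$, and let $f,f'\in\mathcal F_k$ have penalties $\lambda\le\lambda'$. Then $|f(x)-f'(x)|\ge1/2$ for all $x\in[\lambda,\lambda']$ outside at most $2k+3$ intervals of the form $[a,L^2a]$. The same holds on $[\lambda,\infty)$ with $f'=0$.*

**Proof sketch of Theorem 1.** We divide the $\lambda$-axis into cells. Within one cell, the filters are about as complex as a subspace of dimension $O(k)$. The number of cells can grow with $r$. By Lemma 4.1, however, only polynomially many in $k$ and $D$ contain a filter within distance $D$ of a given one. So the family has local complexity $O(k)$.

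We aggregate the filters after clipping them to $[0,1]$. Clipping never increases risk, but it can make distant filters nearly equal, which would destroy the local bound. We therefore charge each filter for the part removed. In expectation, the risk saved by clipping pays this charge. When $\rho_k<k$, a small net of coordinate projections gives the sharper rate.

The estimator $\hat\theta_{\rm agg}$ is an average. Fitting one SD model to its predictions loses only a constant factor.

**Corollary 1.** *For each $k\ge0$, one can choose $\hat\lambda>0$ and $\hat\xi\in\mathbb R^k$ from $(\mathbf X,\mathbf Y,\gamma)$ so that*

$$\mathcal R\big(\hat\theta(\hat\lambda,\hat\xi)\big)\le15\rho_k+C\Delta_k(\rho_k)\le C'\log(k+2)\,(\rho_k+1).$$

### 4.2 The cost cannot be reduced

**Theorem 2.** *Let $1\le k\le r$.*

*(a) For every $\rho\ge1$, there is a design of rank $r$ with distinct singular values such that*

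$$\mathrm{Reg}_k(\mathbf X,\rho)\ge c\,t\log(ek/t),\qquad t=\min\{\rho,k\}.$$

*(b) Every design of rank $r$ with distinct singular values and $s_1^2\le2s_r^2$ satisfies $\mathrm{Reg}_k(\mathbf X,\infty)\ge ck$.*

The proof is in Appendix E. Part (a) with $\rho=1$ shows that the factor $\log(k+2)$ in Corollary 1 is necessary. The hypotheses of part (b) are the conditions on the design in the separation theorem of [20]. On each such design, tuning therefore costs $\Theta(\gamma^2/n)$ per step in the minimax sense.

### 4.3 Necessity of the shared penalty

Allowing one penalty per step raises the number of hyperparameters only from $k+1$ to $2k+1$. Nevertheless, the cost now depends on the rank.

**Theorem 3.** *Let $2\le k\le r$, $\rho\ge1$ and $t=\min\{\rho,k\}$. Then*

$$c\,t\log(er/t)\le\sup_{\mathrm{rank}(\mathbf X)=r}\widetilde{\mathrm{Reg}}_k(\mathbf X,\rho)\le C\,t\log(er/t).$$

*The upper bound is attained by an estimator that does not depend on $\rho$.*

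The proof is in Appendix F. On a widely spread spectrum, the difference of two ridge filters can isolate any single principal component. The learner must then search among all $r$ of them.

**Remark 4.1.** At $\rho=1$, two steps with separate penalties cost order $\log r$, as much as learning an arbitrary filter. Two steps with a shared penalty cost $O(1)$.

## 5 An example

Suppose one eigenvalue $x_{j_0}$ equals $3/2$. Let the others lie in $[1,\frac54]\cup[\frac74,2]$, with at least $r/2$ in the upper interval. Let $\theta^\star$ be parallel to $\mathbf u_{j_0}$, with $\mu_{j_0}^2\ge r$.

Every filter that is nondecreasing in $x$ has risk at least $r/8$. Indeed, if $f_{j_0}\le1/2$ the squared bias is at least $r/4$, and otherwise the variance is at least $r/8$. This covers ridge, gradient flow and principal component regression.

Now let $k=2p+1$ and $P(x)=\frac23\big(1-4(x-\frac32)^2\big)^p$. Taking $Q=x^k+\lambda^{k+1}P$ and $\lambda\to\infty$ shows that $xP(x)$ is a limit of filters in $\mathcal F_k$. Thus $\rho_k\le1+2r(3/4)^{2p}$, which is at most $2$ for some $k=O(\log r)$.

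Theorem 1 gives $\mathcal R(\hat\theta_{\rm agg})=O(\log\log r)$. The estimator keeps a gain of $\Omega(r/\log\log r)$ without being told $k$, $j_0$ or the signal strength.

## 6 Conclusion and Broader Impacts

We determined the minimax cost of tuning repeated self-distillation in fixed design linear regression. With a shared penalty, the cost depends only on the number of steps and the oracle risk. With separate penalties, it also depends on the rank.

The results assume Gaussian noise of known variance, and we make no claim that the estimators are computationally efficient. Efficient versions, random design, and the case of one step with two different penalties remain open. The work is theoretical. Its practical message is that the gains of SD do not inherently require extra validation labels.

## A Notation and standard facts

Throughout, $m=k+1$ and $L=10m$. Products of vectors are coordinatewise, and $\bar f$ is $f$ with each entry clipped to $[0,1]$.

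**(F1) Contraction** [17, proof of Theorem 4.12]. Let $\varepsilon_j$ be independent uniform signs, and let $\varphi_j$ be $1$-Lipschitz with $\varphi_j(0)=0$. For convex nondecreasing $\Phi$ and any function $b$ on a subset of $\mathbb R^r$,

$$\mathbb E\,\Phi\Big(\sup_\tau\Big[b(\tau)+\sum_j\varepsilon_j\varphi_j(\tau_j)\Big]\Big)\le\mathbb E\,\Phi\Big(\sup_\tau\Big[b(\tau)+\sum_j\varepsilon_j\tau_j\Big]\Big).$$

By conditioning, it suffices to check this for one sign. Put $N_\pm=\sup[b\pm\varphi_1(\tau_1)]$ and $M_\pm=\sup[b\pm\tau_1]$. Then $\max N_\pm\le\max M_\pm$ and $N_++N_-\le M_++M_-$. These two inequalities imply $\Phi(N_+)+\Phi(N_-)\le\Phi(M_+)+\Phi(M_-)$.

**(F2) Concentration** [5]. A standard Laplace vector $\chi$ has independent coordinates with density $\frac12e^{-|u|}$, and satisfies a Poincaré inequality with constant $4$. Consequently, every $1$-Lipschitz $F$ obeys $\mathbb P(F(\chi)>\mathbb EF(\chi)+u)\le3e^{-u/2}$.

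**(F3) Gaussian inequalities.** A centered Gaussian vector satisfies $\mathbb P(\|\omega\|_\infty\le v)\ge\prod_j\mathbb P(|\omega_j|\le v)$ [21]. If $\omega$ is standard Gaussian on a subspace $U$, $a\in U$, and $K\subseteq U$ is symmetric, then $\mathbb P(\omega\in a+K)\ge e^{-\|a\|^2/2}\,\mathbb P(\omega\in K)$.

## B The geometry of filters with a shared penalty

### B.1 Proof of Lemma 4.1

Write $f=xQ/(x+\lambda)^m$ and $f'=xQ'/(x+\lambda')^m$, where primes are labels rather than derivatives. Remove the interval $[a/L,La]$ whenever $a$ is $\lambda$, $\lambda'$, or the modulus of a nonzero complex root of $Q$ or $Q'$. This removes at most $2k+2$ intervals. Counting roots with multiplicity, define

$$F(x)=\prod_{Q(\omega)=0}\max\{1,|\omega|/x\},\qquad F'(x)=\frac{x}{(\lambda')^m}\prod_{Q'(\omega)=0}\max\{x,|\omega|\}.$$

Let $x\in[\lambda,\lambda']$ be a remaining point. Each ratio $|x-\omega|/\max\{x,|\omega|\}$ lies in $[1-1/L,1+1/L]$. The ratios $(x+\lambda)/x$ and $(x+\lambda')/\lambda'$ lie in $[1,1+1/L]$. Since $L=10m$, both $|f(x)|/F(x)$ and $|f'(x)|/F'(x)$ lie in $[0.8,1.2]$.

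The function $F$ is nonincreasing and at least $1$, while $F'(x)/x$ is nondecreasing. So the set where $F'/F\in[1/4,5/2]$ lies in an interval $[a,10a]$. Remove this interval too.

At each remaining point one of two cases holds. If $F'<F/4$, then $|f|-|f'|\ge0.5F$. If $F'>5F/2$, then $|f'|-|f|\ge0.8F$. In both cases $|f-f'|\ge1/2$. For $f'=0$, the bound $|f|\ge0.8F$ already suffices. ∎

### B.2 Cells

Call the intervals $[L^i,L^{i+1})$, $i\in\mathbb Z$, *bands*. A band is *occupied* if it contains some $x_j$. It is *near* if it is occupied or adjacent to an occupied band.

Cut each near band $[L^i,L^{i+1})$ into $L(L-1)$ *short cells* of length $L^{i-1}$. Each maximal run of the other bands forms one *long cell*. These finitely many cells partition $(0,\infty)$. Number them from left to right, and let $\ell(I,I')$ be the absolute difference of the numbers of two cells. Denote the last cell by $I_\infty$.

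**Lemma B.1.** *If $f,f'\in\mathcal F_k$ have penalties in cells $I,I'$, then*

$$\log\big(1+\ell(I,I')\big)\le C\log(2m)+\log\big(1+\|f-f'\|^2\big).$$

*The same holds with $f'=0$ and $I'=I_\infty$.*

*Proof.* Let $\nu$ be the number of occupied bands lying entirely between the two penalties. Each exceptional interval of Lemma 4.1 meets at most three bands. Every other band counted by $\nu$ contributes at least $1/4$ to $\|f-f'\|^2$. Hence $\nu\le9m+4\|f-f'\|^2$.

At most $3(\nu+4)$ near bands meet the interval between the penalties. Each has fewer than $L^2$ cells, and no two long cells are adjacent. Thus $1+\ell(I,I')\le Cm^2(m+\|f-f'\|^2)$. ∎

For a subspace $W\subseteq\mathbb R^r$ and a cell $I$, define the cone

$$W_I=\big\{\big(p_j/(x_j+\lambda)^m\big)_j:\ p\in W,\ \lambda\in I\big\}.$$

**Lemma B.2.** *(a) There is a subspace $U$ with $\dim U\le2\dim W$ such that each $h\in W_I$ has the form $h_j=\kappa_ju_j$, with $u\in U$ and all $\kappa_j\in[0.9,1]$.*

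*(b) For a standard Laplace vector $\chi$,*

$$\mathbb E\sup\{\langle\chi,h\rangle:\ h\in W_I,\ \|h\|\le1\}\le4\sqrt{\dim W}.$$

*Proof.* We first split the indices into at most two groups so that, for all $\lambda\in I$,

$$x_j+\lambda=\alpha\,b_j\,(1+q\beta_j).$$

Here $b_j>0$ and $\beta_j\in[0,1/L]$ do not depend on $\lambda$. The numbers $\alpha>0$ and $q\in[0,1]$ depend only on $\lambda$ and the group. Let $\lambda_-<\lambda_+$ be the endpoints of $I$.

- If $I$ is short, use one group. Take $\alpha=1$, $b_j=x_j+\lambda_-$, $\beta_j=(\lambda_+-\lambda_-)/b_j$ and $q=(\lambda-\lambda_-)/(\lambda_+-\lambda_-)$.
- If $I$ is long, each $x_j$ is at most $\lambda_-/L$ or at least $L\lambda_+$. In the first group take $(\alpha,b_j,\beta_j,q)=(\lambda,1,x_j/\lambda_-,\lambda_-/\lambda)$. In the second take $(1,x_j,\lambda_+/x_j,\lambda/\lambda_+)$. The corresponding group is empty if $\lambda_-=0$ or $\lambda_+=\infty$.

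For a group $G$, let $U_G=\{(p_jb_j^{-m}\mathbf 1_{j\in G})_j:p\in W\}$, and let $U$ be the sum of these spaces. Then (a) holds with $\kappa_j=(1+q\beta_j)^{-m}\ge e^{-0.1}$.

For (b), $\|h\|\le1$ implies $\|u\|\le10/9$. Let $\Pi_G$ be the orthogonal projection onto $U_G$. Expanding $\kappa_j$ in a binomial series gives

$$\langle\chi,h\rangle\le\frac{10}9\sum_G\sum_{i\ge0}\binom{m+i-1}{i}\big\|\Pi_G(\beta^i\chi)\big\|.$$

The right side does not depend on $h$. Each $\chi_j$ has variance $2$, so $\mathbb E\|\Pi_G(\beta^i\chi)\|\le L^{-i}\sqrt{2\dim W}$. Finally,

$$\sum_{i\ge0}\binom{m+i-1}iL^{-i}=(1-1/L)^{-m}\le\frac{10}9,$$

and $2\sqrt2\,(10/9)^2<4$. ∎

## C Two complexity bounds

**Lemma C.1.** *For each $K\ge1$ there is a constant $C_K$ with the following property. Let $g\in\mathbb R^r$ and $w_j\ge1$. Let $\phi_j$ be $1$-Lipschitz with $\phi_j(0)=0$. Let $\zeta_j$ be independent and symmetric, with $\mathbb P(|\zeta_j|>u)\le e^{-u/K}$ for all $u\ge0$. Then*

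$$Z=\sup_{f\in\mathcal F_k}\sum_j\Big[w_j\zeta_j\,\phi_j(f_j-g_j)-w_j^2(f_j-g_j)^2\Big]$$

*satisfies $\mathbb E(Z-C_Km)_+\le C_K/m^2$.*

*Proof.* Realize $\zeta_j=\varepsilon_j|\zeta_j|$ with $|\zeta_j|\le KE_j$, where the $E_j$ are independent standard exponentials and the signs are independent of everything else. Condition on all but the signs, and apply (F1) with $\tau_j=KE_jw_j(f_j-g_j)$. It then suffices to treat

$$Z'=\sup_{f\in\mathcal F_k}\big[K\langle\chi,w(f-g)\rangle-\|w(f-g)\|^2\big],$$

where $\chi$ is standard Laplace.

Choose $f^0\in\mathcal F_k$ minimizing $\|w(f-g)\|^2$ to within $1$, and let its penalty $\lambda^0$ lie in the cell $I^0$. Put $b=w(f^0-g)$ and $h=w(f-f^0)$. Then $\|b\|^2\le\|h+b\|^2+1$, and so $\|h\|^2\le4\|h+b\|^2+2$. Adding these gives

$$\|w(f-g)\|^2\ge\tfrac15\big(\|h\|^2+\|b\|^2-3\big). \tag{3}$$

Bring $f-f^0$ to a common denominator. If the penalty of $f$ lies in $I$, this shows that $h\in W_I$, where

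$$W=\Big\{\Big(\frac{w_jP(x_j)}{(x_j+\lambda^0)^m}\Big)_j:\ \deg P\le2m,\ P(0)=0\Big\},\qquad\dim W\le2m.$$

Let $M_I(\chi)$ be the supremum in Lemma B.2(b). It is $1$-Lipschitz and has mean at most $6\sqrt m$. Define

$$Y=\max_I\big(M_I-6\sqrt m-4\log(1+\ell(I,I^0))\big)_+,\qquad Y'=\big(\langle\chi,b\rangle/\|b\|\big)_+,$$

with $Y'=0$ if $b=0$. At most two cells lie at each distance from $I^0$. So (F2) and a union bound give $\mathbb P(Y>u)\le10e^{-u/2}$ and $\mathbb P(Y'>u)\le3e^{-u/2}$.

Since $\|f-f^0\|\le\|h\|$, Lemma B.1 yields

$$\langle\chi,h+b\rangle\le\|h\|\big(C\sqrt m+Y+4\log(1+\|h\|^2)\big)+\|b\|\,Y'.$$

The quantity $4Ku\log(1+u^2)-u^2/10$ is bounded above for $u\ge0$. Using (3) and maximizing over $\|h\|$ and $\|b\|$, we obtain $Z'\le C_K'(m+Y^2+Y'^2)$. The lemma follows because

$$\mathbb E(Y^2+Y'^2-m)_+\le\mathbb E(Y^2+Y'^2)^3/m^2\le C/m^2.\qquad∎$$

**Lemma C.2.** *Let $U\subseteq\mathbb R^r$ be a subspace of dimension at most $D$. Let $0<t\le D$ and $v=\sqrt{2\log(eD/t)}$.*

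*(a) A standard Gaussian vector $\omega$ on $U$ satisfies $\mathbb P(\|\omega\|_\infty\le v)\ge e^{-t}$.*

*(b) The ball $\{u\in U:\|u\|^2\le t\}$ contains a $\frac18$-net of itself in $\|\cdot\|_\infty$ with at most $\exp(Ct\log(eD/t))$ points.*

*Proof.* The variances $\sigma_j^2$ of the $\omega_j$ are at most $1$ and sum to at most $D$. Since $v^2\ge2$,

$$\mathbb P(|\omega_j|>v)\le e^{-v^2/(2\sigma_j^2)}\le\sigma_j^2e^{-v^2/2}=\frac{\sigma_j^2t}{eD}.$$

Part (a) follows from (F3) and the inequality $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

For (b), take a maximal set $u^1,\dots,u^N$ in the ball with pairwise $\|\cdot\|_\infty$-distances above $1/8$. The events $\|\omega-16vu^i\|_\infty\le v$ are disjoint. By (F3) and (a), each has probability at least $e^{-128v^2t-t}$. Hence $\log N\le128v^2t+t$. ∎

## D Proof of Theorem 1 and Corollary 1

### D.1 Aggregation

A *dictionary* is a countable list of filters $g^i\in[0,1]^r$ with charges $\mathrm{pen}_i\ge0$. The charges may depend on $y$, but the filters do not. For a finitely supported probability vector $\pi$ with rational entries, put $g^\pi=\sum_i\pi_ig^i$ and

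$$H(\pi)=\tfrac12\hat R(g^\pi)+\sum_i\pi_i\big[\tfrac12\hat R(g^i)+\mathrm{pen}_i\big].$$

Let $\hat\pi$ be the first $\pi$, in a fixed enumeration, with $H(\pi)\le\inf H+1$. The aggregate is $\hat\mu=\hat gy$, where $\hat g=g^{\hat\pi}$.

For $h\in[-1,1]^r$, define

$$\begin{aligned}T(h)&=\sum_j\Big[2h_j(y_jz_j-1)-\tfrac14h_j^2y_j^2\Big]\\&=\sum_j\Big[\mu_jz_j\big(2h_j-\tfrac12h_j^2\big)+(z_j^2-1)\big(2h_j-\tfrac14h_j^2\big)-\tfrac14(1+\mu_j^2)h_j^2\Big].\end{aligned}\tag{4}$$

**Lemma D.1.** *For every item $o$ of the dictionary,*

$$\|\hat\mu-\mu\|^2\le\|g^oy-\mu\|^2+\mathrm{pen}_o+2+\sup_i\big[T(g^i-g^o)-\mathrm{pen}_i\big].$$

*Proof.* Compare $\hat\pi$ with the midpoint of $\hat\pi$ and the point mass at $o$. Since $\hat R$ is quadratic,

$$H(\hat\pi)\le\hat R(g^o)+\mathrm{pen}_o+2-\tfrac14\|(\hat g-g^o)y\|^2.$$

Let $V=\sum_i\hat\pi_i\|(g^i-\hat g)y\|^2$. We have the two identities

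$$H(\hat\pi)=\hat R(\hat g)+\tfrac12V+\sum_i\hat\pi_i\mathrm{pen}_i,\qquad V+\|(\hat g-g^o)y\|^2=\sum_i\hat\pi_i\|(g^i-g^o)y\|^2.$$

Therefore

$$\hat R(\hat g)-\hat R(g^o)\le\mathrm{pen}_o+2-\sum_i\hat\pi_i\Big[\mathrm{pen}_i+\tfrac14\|(g^i-g^o)y\|^2\Big].$$

To finish, note that $\|gy-\mu\|^2-\hat R(g)-2\sum_jg_j(y_jz_j-1)$ does not depend on $g$. ∎

**Lemma D.2.** *Suppose some items have deterministic charges $50\Lambda_i$. For every $g\in[0,1]^r$, the supremum over these items satisfies*

$$\mathbb E\sup_i\big[T(g^i-g)-50\Lambda_i\big]_+\le50\sum_ie^{-\Lambda_i}.$$

*Proof.* A standard normal variable satisfies $\mathbb Ee^{az+b(z^2-1)}\le e^{a^2+2b^2}$ for $|b|\le1/4$. In the $j$th term of $T(h)/50$, equation (4) gives

$$a^2+2b^2\le\frac{(6.25\mu_j^2+10.125)h_j^2}{2500}\le\frac{(1+\mu_j^2)h_j^2}{200}.$$

Hence $\mathbb Ee^{T(h)/50}\le1$. Now use $u_+\le50e^{u/50}$ and sum over the items. ∎

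**Lemma D.3.** *There is a universal constant $A$ such that the charge*

$$\mathrm{pen}(k,f)=Am+\tfrac12\sum_j(1+y_j^2)(f_j-\bar f_j)^2$$

*satisfies, for all $k\ge0$ and $g\in[0,1]^r$,*

$$\mathbb E\sup_{f\in\mathcal F_k}\big[T(\bar f-g)-\mathrm{pen}(k,f)\big]_+\le C/m^2.$$

*Proof.* Put $h=\bar f-g$ and $\delta=f-g$. Then $h_j$ is a $1$-Lipschitz function of $\delta_j$ that vanishes at $0$ and takes values in $[-1,1]$. So we can write

$$2h_j-\tfrac12h_j^2=3\phi_j(\delta_j),\qquad 2h_j-\tfrac14h_j^2=3\psi_j(\delta_j),$$

where $\phi_j,\psi_j$ are $1$-Lipschitz and vanish at $0$.

Let $J=\{j:|z_j|\le|\mu_j|/2\}$ and $w_j^2=1+\mu_j^2\mathbf 1_{j\in J}$. On $J$ we have $y_j^2\ge\mu_j^2/4$. Thus, for every $j$,

$$\tfrac14(1+\mu_j^2)h_j^2+\tfrac12(1+y_j^2)(\delta_j-h_j)^2\ge\tfrac1{16}w_j^2\delta_j^2\ge\tfrac1{48}\big(w_j^2\delta_j^2+2\delta_j^2\big).$$

By (4), $T(h)-\mathrm{pen}(k,f)\le\frac1{48}(Z_1+Z_2+Z_3)-Am$, where

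$$\begin{aligned}Z_1&=\sup_f\sum_j\big[144\mu_jz_j\mathbf 1_{j\in J}\,\phi_j(\delta_j)-w_j^2\delta_j^2\big],\\Z_2&=\sup_f\sum_j\big[144\mu_jz_j\mathbf 1_{j\notin J}\,\phi_j(\delta_j)-\delta_j^2\big],\\Z_3&=\sup_f\sum_j\big[144(z_j^2-1)\,\psi_j(\delta_j)-\delta_j^2\big].\end{aligned}$$

Let $z'$ be an independent copy of $z$. Each of $|z_j|$, $z_j^2$ and $z_j^2+z_j'^2$ exceeds $u$ with probability at most $e^{-u/2}$. Lemma C.1 applies to all three suprema with $K=576$:

- For $Z_1$, condition on $J$, which fixes the weights. The multipliers $144\mu_jz_j\mathbf 1_{j\in J}/w_j$ are then independent and symmetric. For $j\in J$ they are bounded by $144|z_j|$, and the conditioning makes $|z_j|$ stochastically smaller.
- For $Z_2$, use unit weights and do not condition. The multipliers are independent, symmetric and bounded by $288z_j^2$.
- For $Z_3$, use unit weights. Jensen's inequality lets us replace $z_j^2-1$ by the symmetric variable $z_j^2-z_j'^2$.

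Taking $A=C_K/16$ completes the proof. ∎

### D.2 The dictionary

The estimator $\hat\theta_{\rm agg}$ aggregates two kinds of items, for all $k\ge0$.

**Clipped filters.** For each $f$ in a countable dense subset of $\mathcal F_k$, include $\bar f$ with charge $\mathrm{pen}(k,f)$.

**Projections.** Let $W=\{(P(x_j))_j:\deg P\le m,\ P(0)=0\}$. For each cell $I$, let $U$ be given by Lemma B.2(a), so that $\dim U\le2m$. For each integer $1\le t\le m$, let $\mathcal N$ be the net of $\{u\in U:\|u\|^2\le2t\}$ from Lemma C.2(b). For each $u'\in\mathcal N$, include the indicator of $\{j:u_j'\ge3/8\}$ with charge $50\Lambda$, where

$$\Lambda=\log|\mathcal N|+2\log\big(m\,t\,(1+\ell(I,I_\infty))\big).$$

The sum of $e^{-\Lambda}$ over all projections is at most $(\pi^2/6)^3$.

Lemmas D.1–D.3 and the convergence of $\sum_mm^{-2}$ show that every item $o$ satisfies

$$\mathcal R(\hat\theta_{\rm agg})\le R(g^o)+\mathbb E\,\mathrm{pen}_o+C. \tag{5}$$

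### D.3 Proof of Theorem 1

**Case $\rho_k+1>m$.** Since $f^\star\in[0,1]^r$, equation (2) gives

$$R(\bar f)+\sum_j(1+\mu_j^2)(f_j-\bar f_j)^2\le R(f).$$

Also $\frac12\mathbb E(1+y_j^2)\le1+\mu_j^2$. Hence $R(\bar f)+\mathbb E\,\mathrm{pen}(k,f)\le R(f)+Am$. By (5) and the continuity of $R$, we get $\mathcal R(\hat\theta_{\rm agg})\le\rho_k+Cm$. In this case $\Delta_k(\rho_k)\ge m\log2$, which gives the claim.

**Case $\rho_k+1\le m$.** Let $t=\lfloor\rho_k\rfloor+1\le m$. Choose $f\in\mathcal F_k$ with $R(f)\le t$, and let its penalty lie in the cell $I$. Then $\|f\|^2\le t$.

Write $f_j=\kappa_ju_j$ as in Lemma B.2(a), so that $\|u\|^2\le2t$. Take $u'\in\mathcal N$ with $\|u-u'\|_\infty\le1/8$, and let $S=\{j:u_j'\ge3/8\}$. Then $|S|\le15t$, and $S$ contains every $j$ with $f_j\ge1/2$. Consequently,

$$R(\mathbf 1_S)=|S|+\sum_{j\notin S}\mu_j^2\le15t+4R(f)\le19t.$$

By Lemma C.2(b), and by Lemma B.1 with $f'=0$,

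$$\Lambda\le Ct\log(em/t)+C\log(2m)\le C't\log(em/t).$$

The function $u\log(em/u)$ increases on $[1,m]$, and $\log(ev)\le2\log(1+v)$ for $v\ge1$. So (5) gives $\mathcal R(\hat\theta_{\rm agg})\le C\Delta_k(\rho_k)$. ∎

### D.4 Proof of Corollary 1

Let $\hat\mu$ be the aggregate. Choose the first rational pair $(\hat\lambda,\hat\xi)$, in a fixed enumeration, whose filter $\hat f$ satisfies

$$\|\hat fy-\hat\mu\|\le\inf_{f\in\mathcal F_k}\|fy-\hat\mu\|+1.$$

For every $f\in\mathcal F_k$, the triangle inequality gives

$$\|\hat fy-\mu\|\le\|fy-\mu\|+2\|\hat\mu-\mu\|+1.$$

The risk is therefore at most $3\rho_k+12\mathcal R(\hat\theta_{\rm agg})+3$. Apply Theorem 1. ∎

## E Proof of Theorem 2

### E.1 Part (a)

The next lemma is a version of the classical lower bound for sparse normal means.

**Lemma E.1.** *Let $1\le p\le N\le r$ be integers. There is a finitely supported prior on vectors $\mu$ with at most $p$ nonzero entries, all among the first $N$, under which every estimator satisfies*

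$$\mathbb E\|\hat\mu-\mu\|^2\ge\mathbb ER(f^\star)+c\,p\log(eN/p).$$

*Proof.* Use independent priors on $p$ disjoint blocks of size $b=\lfloor N/p\rfloor$. Bayes risks add over blocks, so it suffices to obtain a gap of $c\log(eb)$ in one block.

If $b\ge e^{16}$, put the value $\sqrt{\log b}$ at a uniformly random position. The mutual information between the position and $y$ is at most $\frac12\log b$. By Fano's inequality, any guess of the position fails with probability at least $1/4$. The Bayes risk is thus at least $\frac18\log b$, while the block contributes less than $1$ to $R(f^\star)$.

If $b<e^{16}$, use one coordinate, equal to $0$ with probability $1/2$ and to each of $\pm1/2$ with probability $1/4$. Its posterior mean is

$$\frac12\cdot\frac{\sinh(y/2)}{e^{1/8}+\cosh(y/2)},$$

whose absolute value is at most $\frac12|\tanh(y/4)|\le|y|/8$. The Bayes risk is therefore at least $\frac18-\frac1{64}\cdot\frac98>0.107$. The expected contribution to $R(f^\star)$ is $0.1$. ∎

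Apply the lemma with $N=k$ and $p=\lfloor t\rfloor$. Fix distinct $x_1,\dots,x_k$. For each $\mu$ in the support, polynomial interpolation gives a function in $\mathcal F_k$ that equals $f_j^\star$ at $x_j$ for all $j\le k$.

These finitely many functions are continuous and vanish at $0$. As the remaining distinct eigenvalues tend to $0$, it follows that $\rho_k\to R(f^\star)$ on the whole support. Also $R(f^\star)<p\le\rho$. So, once those eigenvalues are small enough, the prior is supported on $\{\rho_k\le\rho\}$ and its Bayes regret is at least $\frac c2\,p\log(ek/p)$. ∎

### E.2 Part (b)

Take $\lambda=x_r$. The ridge filter $a_j=x_j/(x_j+\lambda)$ then lies in $[1/2,2/3]^r$. The space

$$V=\big\{\big(x_jP(x_j)/(x_j+\lambda)^m\big)_j:\ \deg P<k\big\}$$

has dimension $k$, and $a+V\subseteq\mathcal F_k$. Let the columns of $B\in\mathbb R^{r\times k}$ be an orthonormal basis of $V$.

**The prior.** Draw $\omega\sim N(0,\mathbf I_k)$ conditioned on $\|B\omega\|_\infty\le\sqrt2$. By Lemma C.2(a), this event has probability at least $e^{-k}$. So the density of $\omega$ is at most $e^k$, and its differential entropy satisfies $\mathsf h(\omega)\ge-k$. Also $\mathbb Ee^{\|\omega\|^2/4}\le e^k2^{k/2}$, which gives $\mathbb E\|\omega\|^2\le6k$.

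Set $f=a+B\omega/10\in[1/3,5/6]^r$. Given $\omega$, draw independent $\mu_j\sim N(0,f_j/(1-f_j))$. Conditionally on $\omega$, the $y_j$ are independent $N(0,1/(1-f_j))$ variables, and $\mathbb E[\mu\mid y,\omega]=fy$. Every estimator therefore satisfies

$$\mathbb E\|\hat\mu-\mu\|^2=\mathbb ER(f)+\mathbb E\|\hat\mu-fy\|^2\ge\mathbb E\rho_k+\tfrac1{100}\,\mathbb E\operatorname{tr}(\Gamma M),$$

where $\Gamma=\operatorname{Cov}(\omega\mid y)$ and $M=B^\top\operatorname{diag}(y_j^2)B$. By the AM–GM and Jensen inequalities,

$$\mathbb E\operatorname{tr}(\Gamma M)\ge k\exp\Big(\frac{\mathbb E\log\det\Gamma+\mathbb E\log\det M}{k}\Big).$$

It remains to bound both expectations in the exponent below by $-Ck$.

**The posterior covariance.** The variances $1/(1-f_j)$ lie in $[3/2,6]$. So the Kullback–Leibler divergence of the law of $y$ given $\omega$ from its law at $\omega=0$ is at most $C\|\omega\|^2$. This gives $I(\omega;y)\le Ck$. Gaussians maximize entropy for a given covariance, and hence

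$$\tfrac12\mathbb E\log\det(2\pi e\,\Gamma)\ge\mathsf h(\omega)-I(\omega;y)\ge-Ck.$$

**The matrix $M$.** A unit eigenvector $v$ of $M$ has eigenvalue $\sum_j(Bv)_j^2y_j^2$, and $\sum_j(Bv)_j^2=1$. Apply concavity of the logarithm and sum over an orthonormal eigenbasis:

$$\log\det M\ge\sum_j(BB^\top)_{jj}\log y_j^2.$$

The coefficients sum to $k$. Each $y_j$ is conditionally a centered Gaussian with variance at least $1$, so $\mathbb E\log y_j^2\ge-2$. Thus $\mathbb E\log\det M\ge-2k$. ∎

## F Proof of Theorem 3

**Lower bound.** Let $p=\min\{\lfloor\rho\rfloor,\lfloor k/2\rfloor\}\in[t/3,t]$, and take the prior of Lemma E.1 with $N=r$. Set $x_j=\epsilon^{2j}$. For $0\le i\le r$, the ridge filter with penalty $\epsilon^{2i+1}$ tends to the indicator of $\{1,\dots,i\}$ as $\epsilon\to0$.

A vector with at most $p$ nonzero entries is a linear combination of at most $2p\le k$ of these indicators with $i\ge1$. The indicator with $i=0$ is zero, so we can use it to make the coefficients sum to one. Any affine combination of at most $k+1$ ridge filters lies in $\widetilde{\mathcal F}_k$.

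It follows that $\tilde\rho_k\to R(f^\star)<\rho$ on the finite support of the prior. For small $\epsilon$, the regret is at least $\frac c2\,p\log(er/p)\ge c't\log(er/t)$.

**Upper bound.** Use the aggregate of Appendix D.1 with two kinds of items, each carrying a deterministic charge $50\Lambda$.

First, include every indicator $\mathbf 1_S$, with $\Lambda=\log\binom r{|S|}+|S|$. Suppose $\tilde\rho_k\le\rho\le k$, and take $S=\{j:\mu_j^2\ge1\}$. Then

$$|S|\le R(\mathbf 1_S)\le2R(f^\star)\le2\rho,\qquad\Lambda\le C\rho\log(er/\rho).$$

Second, let $q=\lceil r/k\rceil$. For each $f\in\widetilde{\mathcal F}_k$, include the rounded filter $g_j=\lceil q\bar f_j\rceil/q$, listing each distinct filter once. Rounding upward does not increase the bias, so

$$R(g)\le R(\bar f)+2r/q\le R(f)+2k.$$

To count the rounded filters, write $f=xQ/D$ with $D=\prod_i(x+\lambda_i)$. The vector $g$ is determined by which of the $rq$ inequalities

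$$x_jQ(x_j)>\frac lq\,D(x_j),\qquad1\le j\le r,\quad0\le l<q,$$

hold. These inequalities are affine in the $2k+1$ non-leading coefficients of $Q$ and $D$. By the standard count for arrangements of half-spaces, there are at most

$$N=\sum_{i\le2k+1}\binom{rq}i\le\exp\big(Ck\log(er/k)\big)$$

rounded filters. Give each of them $\Lambda=\log N$.

Over both kinds of items, $\sum e^{-\Lambda}\le3$. Lemmas D.1 and D.2 therefore give (5) for this aggregate. Apply it with the first kind when $\rho\le k$, and with the second kind when $\rho>k$. In both cases the regret is at most $Ct\log(er/t)$. ∎
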